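# Universality of Transductive SVM: Completeness for Efficient Learning and Separations from Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

The transductive support vector machine labels a test point by trying both labels and keeping the one that leaves the larger margin. Its known bound on the expected error improves on that of the inductive SVM by a factor of at most two. We show that it is a far more powerful algorithm. With a polynomial-time kernel and polynomially many fixed virtual examples, the margin can rank labeled samples according to any polynomial-time score. Consequently, on instances padded with random bits, the transductive SVM matches the averaged learning curve of any polynomial-time learner under every distribution, and so learns every efficiently PAC learnable class.

We also separate the plain algorithm, with i.i.d. data and no virtual examples or padding, from all methods that predict in the span of a kernel. For every $\epsilon\le 1/2$ and $m'$ there is a family of separable distributions on which it has error $O(\epsilon^2\log(1/\epsilon))$ after $O(\log(1/\epsilon))$ examples, while every such method has worst-case error at least $\epsilon/30$ after $m'$ examples. It also learns parities under the uniform distribution to any fixed accuracy from polynomially many examples, once a small fraction of target-independent examples is mixed into the distribution.

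All results hold with and without a bias term. The kernels are specially constructed, may depend on the sample size, and require high numerical precision.

*Keywords:* Statistical learning theory; Support vector machine; Transduction; PAC learning; Kernel methods; One-inclusion graph

## 1. Introduction

Vapnik [2] argued that predicting the label of a given point should be easier than first estimating a whole classifier, and proposed the transductive SVM on these grounds. Hanneke and Kontorovich [1] analyzed its simplest form, which has one test point and no other unlabeled data. For $m$ examples that are linearly separable in $\mathbb R^n$, they bounded its expected error by

$$\frac1{m+1}\,\mathbb E\left[\min\left\{n+c,\ \frac{(1+3c)\,r_{m+1}^2}{\gamma_{m+1}^2}\right\}\right].\tag{1}$$

Here $r_{m+1}$ and $\gamma_{m+1}$ are the radius and margin of $m+1$ examples, and $c\in\{0,1\}$ indicates whether there is a bias term. Their bound for the inductive SVM has twice the margin term, and both bounds are minimax optimal up to constants. The inductive SVM has since been shown to satisfy optimal high-probability bounds, in terms of the dimension [3] and, for $c=0$, the margin [4]. On this evidence, transduction is worth a constant factor at most.

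The inductive SVM has a limitation that these bounds do not show. Whatever the kernel, its decision function is a linear combination of the kernel functions of the training points. This fact underlies the known lower bounds for kernel methods [5, 6, 7, 8], for which parities are the standard hard case. The transductive rule compares the values of two quadratic programs, and its decision region need not be a halfspace. We ask how much more it can do.

**Main results.** First, we determine which prediction rules the transductive SVM can implement. It is observed in [1] that the algorithm orients the one-inclusion graph of [9]. The orientation comes from a score, namely the margin. We prove a converse: given a suitable kernel and a fixed set of virtual examples, *every* efficiently computable score can be realized by the margin (Theorem 4).

Second, we deduce that the transductive SVM with virtual examples is complete for efficient learning. It reproduces the learning curve of any polynomial-time learner, averaged over sample sizes, on all distributions at once (Theorem 5). The only change to the data is that each instance receives some irrelevant random bits.

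Third, we show that the advantage survives in the exact setting of [1], where the data are i.i.d. and separable and there are no virtual examples. At a fixed classification error, the ratio between the sample complexity of the best inductive kernel method and that of the transductive SVM is unbounded (Theorem 7). On parities mixed with fixed examples, the gap is exponential, both for square loss and for exact learning (Theorem 8).

The closest earlier result in spirit is the theorem of Abbe and Sandon [10] that stochastic gradient descent on a specially built network can emulate any efficient learner. We know of no such theorem for a kernel machine. Our construction uses several known devices:

- the simulation of circuits by linear programs [11];
- the description of a curve by repeated folding [12, 13, 14];
- the encoding of a polytope by the constraints of an SVM [15];
- prediction from a random prefix of the sample [16].

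Two obstacles are specific to our setting. The optimal value of a convex program is convex in the right-hand sides of its constraints, while a general score is not convex in the labels. Also, the margin does not know which example is the test point. Sections 4 and 5 deal with the first obstacle, and Section 6 with the second.

## 2. Definitions and Notation

We write $[m]=\{1,\dots,m\}$, set $\operatorname{sign}(0)=1$, and use $\|\cdot\|$ for the Euclidean norm. A *dataset* is a finite set of pairs $(\mathbf x,y)$, with $\mathbf x$ in a Euclidean space and $y\in\{-1,1\}$. Repeated examples impose the same constraint and are counted once. A *labeled set* is a set of pairs $(x,y)\in\{0,1\}^n\times\{-1,1\}$ whose instances $x$ are distinct. A *score* assigns a nonnegative integer to each labeled set. A circuit computing a score reads the set in sorted order. The size of a circuit includes its input and output bits. The error of a classifier $h$ is $\operatorname{err}(h)=\mathbb P(h(X)\ne Y)$.

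As in [1], the parameter $c$ is $0$ in the homogeneous case and $1$ in the non-homogeneous case. **Every result below holds for both values.**

### 2.1. Transductive and Inductive Rules

The margin of a dataset is

$$\operatorname{marg}(\mathcal D)=\sup_{\|\mathbf w\|=1,\ b\in\mathbb R}\ \min_{(\mathbf x,y)\in\mathcal D}y(\langle\mathbf w,\mathbf x\rangle+cb).$$

If $\mathcal D$ contains both labels and has positive margin, then

$$\operatorname{marg}(\mathcal D)^{-2}=\min\big\{\|\mathbf w\|^2:\ y(\langle\mathbf w,\mathbf x\rangle+cb)\ge1\ \text{ for all }(\mathbf x,y)\in\mathcal D\big\}.\tag{2}$$

**Definition 1 (Transductive SVM).** *The transductive SVM predicts*

$$\hat h(\mathbf x;\mathcal D)=\operatorname*{argmax}_{y\in\{-1,1\}}\operatorname{marg}(\mathcal D\cup\{(\mathbf x,y)\}),$$

*with ties broken arbitrarily. We write $\hat h_m$ for this classifier when it is trained on $m$ i.i.d. examples.*

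If $\mathcal D$ has positive margin and contains $(\mathbf x,y)$, then $\hat h(\mathbf x;\mathcal D)=y$.

**Definition 2 (Embedding).** *An embedding of $\{0,1\}^n$ consists of a map $\phi$ into a Euclidean space and a dataset $\mathcal V$ of* virtual examples *in that space, both fixed before any data are seen. It has* complexity $S$ *if $|\mathcal V|\le S$ and all inner products among the points $\phi(x)$ and the points of $\mathcal V$ are rational and computable by a circuit of size $S$. With this embedding, the transductive SVM predicts $\hat h(\phi(x);\mathcal V\cup\phi(\mathcal D))$.*

Virtual examples are a traditional way to give prior knowledge to a kernel machine [17]. Ours do not depend on the target, the distribution or the sample.

**Definition 3 (Span Learner).** *A span learner fixes any kernel $k$ and any virtual examples before seeing the data, possibly at random. It outputs $\operatorname{sign}f$, where*

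$$f=b+\sum_i\alpha_i\,k(x_i,\cdot),$$

*the sum runs over the real and virtual training instances, and $b$ and the $\alpha_i$ are chosen in any way. Its sample size counts both kinds of examples.*

The hard-margin and soft-margin inductive SVMs are span learners, as are the kernel Perceptron and kernel ridge regression.

## 3. Main Results

### 3.1. Completeness

Our first theorem says that the margin is a universal score.

**Theorem 4.** *Let $\Gamma$ be a score on labeled sets of at most $M$ elements of $\{0,1\}^n$, computed by a circuit of size $S\ge nM$. In time $\operatorname{poly}(S)$ one can construct an embedding $(\phi,\mathcal V)$ of complexity $\operatorname{poly}(S)$ such that, for all labeled sets $T,T'$ with $|T|=|T'|\le M$,*

$$\Gamma(T)<\Gamma(T')\quad\Longrightarrow\quad\operatorname{marg}(\mathcal V\cup\phi(T))>\operatorname{marg}(\mathcal V\cup\phi(T'))>0.$$

Conversely, the value (2) can be computed exactly from the inner products in polynomial time, by convex quadratic programming [18]. Up to ties, the transductive SVMs of polynomial complexity are therefore exactly the rules that choose the label minimizing an efficiently computable score.

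A general learning algorithm is not given in this form, but it can be converted to one at little cost.

**Theorem 5.** *Let $A$ be a randomized prediction algorithm on $\{0,1\}^n$ that is computed, for up to $m$ training examples, by circuits of size $S\ge nm$. Let $\epsilon_j(P)$ be its expected error after $j$ examples from $P$. Pad every training and test instance with $2S$ independent uniform bits. In time $\operatorname{poly}(S)$ one can construct an embedding of the padded instances, of complexity $\operatorname{poly}(S)$, such that for every distribution $P$ on $\{0,1\}^n\times\{-1,1\}$,*

$$\mathbb E[\operatorname{err}(\hat h_m)]\le\frac1{m+1}\sum_{j=0}^m\epsilon_j(P)+m^22^{-S}.\tag{3}$$

No realizability is assumed, so (3) also covers distribution-specific and noise-tolerant learners.

**Corollary 6.** *Consider concept classes over $\{0,1\}^n$, and the transductive SVM on padded instances with an embedding constructed in polynomial time.*

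*(i) A class is (improperly) PAC learnable in polynomial time if and only if such a transductive SVM attains expected error $\epsilon$ with $\operatorname{poly}(n,1/\epsilon)$ examples, for every target and distribution.*

*(ii) Suppose that the class has VC dimension $d\ge1$, and that consistent concepts can be found and evaluated in polynomial time. Then for $m\ge2d$, such a transductive SVM has expected error $O(d\log(m/d)/m)$ on every realizable distribution.*

**Remark.** The averaging in (3), and with it the logarithm in (ii), comes from treating the test point like any other point. Suppose instead that one input bit marks the test point. Apply Theorem 4 to the score that is $1$ when $A$ mislabels the marked point and $0$ otherwise. The transductive SVM then makes exactly the predictions of $A$.

### 3.2. Separations Without Virtual Examples

In the next two theorems the transductive SVM receives only i.i.d. examples from a linearly separable distribution. The span learners may still use virtual examples and any kernel.

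**Theorem 7.** *Let $0<\epsilon\le1/2$, $m=\lceil48\ln(1/\epsilon)\rceil$ and $m'\in\mathbb N$. There is a finite family of linearly separable distributions on a Euclidean space with the following properties.*

*(i) On every member, $\mathbb E[\operatorname{err}(\hat h_m)]\le(m+12)\epsilon^2$.*

*(ii) Every span learner with sample size at most $m'$ has expected error at least $\epsilon/30$ on some member.*

Fix $\epsilon$ so small that $(m+12)\epsilon<1/30$. Then a constant number of examples gives the transductive SVM an accuracy that no inductive kernel method reaches with $m'$ examples, and $m'$ is arbitrary.

For $a\in\{0,1\}^n$, let $\chi_a(x)=(-1)^{\langle a,x\rangle}$. Given an embedding $(\phi,\mathcal V)$ and $\lambda\in(0,1)$, define the distribution $P_a^\lambda$ as follows. With probability $1-\lambda$ it outputs $(\phi(x),\chi_a(x))$ for a uniform $x$. With probability $\lambda$ it outputs a uniform element of $\mathcal V$. Its marginal on instances does not depend on $a$.

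**Theorem 8.**

*(i) Fix $0<\epsilon\le1/2$. For all large $n$ there is an embedding of complexity $n^{O(\log(1/\epsilon))}$, and a sample size $m=n^{O(\log(1/\epsilon))}$, such that $\mathbb E[\operatorname{err}(\hat h_m)]\le\epsilon$ under $P_a^\epsilon$ for every $a$.*

*(ii) There is an embedding of complexity $\operatorname{poly}(n)$, a sample size $m=\operatorname{poly}(n)$, and a value $\lambda=1-1/\operatorname{poly}(n)$, such that under every $P_a^\lambda$ we have $\operatorname{err}(\hat h_m)=0$ with probability $1-e^{-\Omega(n)}$.*

*(iii) Take any embedding, any $\lambda$, and any span learner with sample size $m'$. For uniformly random $a$, its output $f$ satisfies*

$$\mathbb E\big[(f(X)-Y)^2\big]\ge(1-\lambda)\Big(1-\frac{m'+1}{2^n}\Big),\qquad\mathbb P\big(\operatorname{err}(\operatorname{sign}f)=0\big)\le\frac{(m'+1)^2}{2^n}.$$

The square loss of $\hat h_m$ is four times its error. Part (iii) follows from known arguments [6, 7], and the new content is in (i) and (ii).

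*Scope of the Results.* These theorems do not conflict with the minimax optimality of the inductive SVM, which concerns the worst distribution with a given margin. They also do not describe the kernels used in practice. The two margins being compared can be exponentially close, although polynomially many bits suffice to compare them in Theorems 4, 5 and 8. In Theorem 7 the marginal distribution depends on the target. We do not prove a superpolynomial lower bound on span learners for parities at constant *classification* error.

## 4. Representation by Linear Programs

We first show that every efficiently computable function of an integer vector is, after scaling, close to the value of a small linear program plus a fixed quadratic.

**Lemma 9.** *Let $\Gamma$ map $\{-2^{B-1},\dots,2^{B-1}-1\}^r$ to the nonnegative integers, and be computed by a circuit of size $S$. In time $\operatorname{poly}(S)$ one can construct*

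- *a nonempty polytope $\Pi$, given by rational inequalities, whose points $\boldsymbol\theta$ have a distinguished block of coordinates $\mathbf s\in\mathbb R^r$,*
- *a rational affine function $L$, and*
- *a rational number $\delta\in(0,1)$,*

*such that for every $\mathbf t$ in the domain of $\Gamma$,*

$$\mu(\mathbf t):=\min_{\boldsymbol\theta\in\Pi}\big\{L(\boldsymbol\theta)-2\langle\mathbf s,\mathbf t\rangle\big\}+\|\mathbf t\|^2\ \in\ \big[\delta(\Gamma(\mathbf t)-\tfrac14),\ \delta\,\Gamma(\mathbf t)\big].\tag{4}$$

*Proof. Digits.* For each coordinate $s$ of $\mathbf s$, introduce variables $\sigma_0,\dots,\sigma_B$, and $u_k,v_k,\beta_k$ for $k\in[B]$. Impose $\sigma_B=2s+1$ and, for each $k\in[B]$,

$$0\le\beta_k\le1,\qquad\beta_k\le u_k\le(2^k-1)\beta_k,\qquad1-\beta_k\le v_k\le(2^k-1)(1-\beta_k),$$

$$\sigma_k=u_k-v_k,\qquad\sigma_{k-1}=u_k+v_k-2^{k-1}.$$

The constraints for $k=1$ force $\sigma_0=0$. We also have $(\sigma_{k-1}+2^{k-1})^2-\sigma_k^2=4u_kv_k$. Summing over $k$ shows that at every feasible point,

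$$\frac14\sum_{k=1}^B\big(2^k\sigma_{k-1}+4^{k-1}\big)-s-\frac14=s^2+\sum_{k=1}^Bu_kv_k.\tag{5}$$

The left side of (5) is affine. Let $W$ be the sum of these left sides over the $r$ coordinates.

For an integer $t\in[-2^{B-1},2^{B-1})$, put $\sigma_B^*=2t+1$ and $\sigma^*_{k-1}=|\sigma_k^*|-2^{k-1}$. For $k\ge1$ the integer $\sigma_k^*$ is odd, and $|\sigma_k^*|\le2^k-1$. Let $\beta_k^*=\mathbb 1[\sigma_k^*>0]$, and let $u_k^*,v_k^*$ be the positive and negative parts of $\sigma_k^*$. These values are feasible, with $s=t$ and $u_k^*v_k^*=0$. The bits $\beta_k^*$ determine $t$, through

$$\sigma_k^*=(2\beta_k^*-1)(\sigma_{k-1}^*+2^{k-1}).$$

*Gates.* It follows that $\Gamma(\mathbf t)$ is computed from the $rB$ bits $\beta^*$ by a circuit of $G=\operatorname{poly}(S)$ NAND gates, whose outputs are distinct gates. For each gate, with input variables $g'$ and $g''$, introduce a variable $g\in[0,1]$ and impose

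$$g\ge1-g',\qquad g\ge1-g'',\qquad g\le2-g'-g''.$$

The inputs of the circuit are the variables $\beta_k$. This completes the description of $\Pi$.

The correct Boolean values satisfy these constraints. If both inputs of a gate are within $e$ of their correct values, then the gate is within $2e$ of its own. Let $Z\in[0,2^G)$ be the linear function that reads the output gates as a binary number, and set

$$\zeta=4^{-G-1}/B,\qquad\delta=2^{-G}\zeta^2,\qquad L=W+\delta Z.$$

By (5), on $\Pi$ we have

$$L-2\langle\mathbf s,\mathbf t\rangle+\|\mathbf t\|^2=E+\delta Z,\qquad\text{where }E=\|\mathbf s-\mathbf t\|^2+\sum u_kv_k\ge0$$

and the sum runs over all coordinates and all $k$. The starred point has $E=0$ and $Z=\Gamma(\mathbf t)$, which gives the upper bound in (4).

*Lower bound.* If $E>\zeta^2$, then $E+\delta Z>\delta\,\Gamma(\mathbf t)$. So suppose $E\le\zeta^2$. In each coordinate, $|s-t|\le\zeta$ and $\min\{u_k,v_k\}\le\zeta$. Since

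$$\sigma_{k-1}=|\sigma_k|+2\min\{u_k,v_k\}-2^{k-1},$$

downward induction gives $|\sigma_k-\sigma_k^*|\le2B\zeta<1$ for all $k\ge1$.

If $\sigma_k^*\ge1$, then $\sigma_k>0$, so $1-\beta_k\le v_k\le\zeta$. If $\sigma_k^*\le-1$, then in the same way $\beta_k\le u_k\le\zeta$. Every input of the circuit is thus within $\zeta$ of its correct value, and every gate is within $2^G\zeta$. Hence $|Z-\Gamma(\mathbf t)|\le4^G\zeta\le1/4$. □

## 5. Realizing a Score by the Margin

The virtual examples will enforce the linear program in (4). The real examples will supply the term $-2\langle\mathbf s,\mathbf t\rangle$. The remaining term $\|\mathbf t\|^2$ comes from a small negative perturbation of an orthonormal system. We work with scores that depend on the sample through a linear statistic, because Section 7 needs that form.

**Lemma 10.** *Let $\psi:\{0,1\}^n\to\mathbb Z^r$, and for a labeled set $T$ put $\mathbf t(T)=\sum_{(x,y)\in T}y\,\psi(x)$. Let $\Gamma$ be as in Lemma 9, with every $\mathbf t(T)$ in its domain. Suppose that $\psi$ and $\Gamma$ are computed by circuits of size $S$. In time $\operatorname{poly}(S)$ one can construct an embedding $(\phi,\mathcal V)$ of complexity $\operatorname{poly}(S)$ and a number $\nu>0$ such that, for every labeled set $T$, the dataset $\mathcal V\cup\phi(T)$ has positive margin and*

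$$\Big|\operatorname{marg}(\mathcal V\cup\phi(T))^{-2}-|T|-4^n-\nu\,\Gamma(\mathbf t(T))\Big|\le\frac\nu4.\tag{6}$$

*Proof.* Take $\Pi=\{\boldsymbol\theta:g_j(\boldsymbol\theta)\le0,\ j\in[J]\}$, $L$ and $\delta$ from Lemma 9, and put $H=2^n$.

A solvable rational linear program has primal and dual optimal solutions of polynomial bit length [19, Chapter 10]. We can therefore choose an integer $R=2^{\operatorname{poly}(S)}$ that bounds all of the following:

- the sum of the optimal dual multipliers in (4), for each $\mathbf t$ and some dual optimum;
- $\|\boldsymbol\theta\|$ and $|L(\boldsymbol\theta)|$ on $\Pi$, as well as $|L(\mathbf 0)|$ and each $|g_j(\mathbf 0)|$;
- $H$ and $(\sum_x\|\psi(x)\|^2)^{1/2}$.

Put $\ell_0=L$, and $\ell_j=L+Rg_j$ for $j\in[J]$. On $\Pi$ we have $\max_j\ell_j=L$. By duality and the bound on the multipliers, *every* $\boldsymbol\theta$, feasible or not, satisfies

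$$\max_{0\le j\le J}\ell_j(\boldsymbol\theta)-2\langle\mathbf s,\mathbf t\rangle+\|\mathbf t\|^2\ge\mu(\mathbf t).\tag{7}$$

*The embedding.* Let $\eta=\delta/(CR^6)$, where $C$ is a large absolute integer constant. The matrix with entries

$$\mathbb 1[x=x']-\eta\langle\psi(x),\psi(x')\rangle$$

is positive definite, since $\eta R^2<1$. Let $\phi_0(x)$ be vectors with this Gram matrix.

The feature space has three blocks, and we write a weight vector as $\mathbf w=(\mathbf w_0,\eta\boldsymbol\theta,\tau)$ with $\tau\in\mathbb R$. Let $\phi(x)$ have $\phi_0(x)$ in the first block, $\psi(x)$ in the $\mathbf s$-coordinates of the second, and zeros elsewhere. Then

$$\langle\mathbf w,\phi(x)\rangle=\langle\mathbf w_0,\phi_0(x)\rangle+\eta\langle\mathbf s,\psi(x)\rangle.$$

For $0\le j\le J$ define

$$\kappa_j=H+\frac{\eta\,\ell_j(\mathbf 0)}{2H}\ge1,\qquad\mathbf z_j=\frac1{\kappa_j}\Big(\mathbf 0,\ -\frac{\nabla\ell_j}{2H},\ 1\Big).$$

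Let $\mathcal V$ consist of the examples $(\mathbf z_j,1)$ and $(-\mathbf z_j,-1)$. All inner products are rational and computable in time $\operatorname{poly}(S)$, without constructing $\phi_0$. The constraints that $\mathcal V$ contributes to (2) are $\langle\mathbf w,\mathbf z_j\rangle\ge1+c|b|$, that is,

$$\tau\ge H+\frac\eta{2H}\ell_j(\boldsymbol\theta)+\kappa_jc|b|,\qquad0\le j\le J.\tag{8}$$

*Lower bound.* Fix $T$, write $\mathbf t=\mathbf t(T)$, and let $(\mathbf w,b)$ be feasible in (2). Put $\mathbf g=\sum_{(x,y)\in T}y\,\phi_0(x)$, so that $\|\mathbf g\|^2=|T|-\eta\|\mathbf t\|^2$. Adding the constraints of the real examples gives

$$\langle\mathbf w_0,\mathbf g\rangle\ge|T|-\eta\langle\mathbf s,\mathbf t\rangle-Hc|b|.$$

Therefore

$$\|\mathbf w_0\|^2\ge2\langle\mathbf w_0,\mathbf g\rangle-\|\mathbf g\|^2\ge|T|+\eta\big(\|\mathbf t\|^2-2\langle\mathbf s,\mathbf t\rangle\big)-2Hc|b|.$$

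By (8),

$$\tau^2\ge2H\tau-H^2\ge H^2+\eta\max_j\ell_j(\boldsymbol\theta)+2Hc|b|.$$

The bias terms cancel when we add these inequalities, and (7) yields

$$\|\mathbf w\|^2\ge|T|+H^2+\eta\,\mu(\mathbf t).\tag{9}$$

*Upper bound.* Take $\boldsymbol\theta$ optimal in (4), $b=0$, and $\tau=H+\eta L(\boldsymbol\theta)/(2H)$. These satisfy (8).

Let $\Psi$ be the matrix whose columns are $\psi(x)$ for the instances in $T$, and let $\mathbf y$ be the vector of their labels, so $\Psi\mathbf y=\mathbf t$. Put $\boldsymbol\rho=\mathbf y-\eta\Psi^\top\mathbf s$. Let $\mathbf w_0$ be the shortest vector with $\langle\mathbf w_0,\phi_0(x)\rangle=\rho_x$ for all these instances. The constraints of the real examples then hold with equality.

Since $\|\Psi\|$, $\|\mathbf y\|$ and $\|\mathbf s\|$ are at most $R$, the Neumann series gives

$$\|\mathbf w_0\|^2=\boldsymbol\rho^\top(I-\eta\Psi^\top\Psi)^{-1}\boldsymbol\rho=|T|+\eta\big(\|\mathbf t\|^2-2\langle\mathbf s,\mathbf t\rangle\big)+O(\eta^2R^6).$$

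The other two blocks contribute $H^2+\eta L(\boldsymbol\theta)+O(\eta^2R^2)$. The implied constants are absolute, so for large enough $C$,

$$\|\mathbf w\|^2\le|T|+H^2+\eta\,\mu(\mathbf t)+\eta\delta/4.\tag{10}$$

Now (4), (9) and (10) give (6) with $\nu=\eta\delta$. □

*Proof of Theorem 4.* Identify each $x\in\{0,1\}^n$ with an integer $\bar x\in[2^n]$, and let

$$\psi(x)=(1,\bar x,\dots,\bar x^{2M-1}).$$

We use Prony's method in its exact form [20]. Given at most $M$ distinct positive integers $\bar x_i$ and nonzero integers $y_i$, the $2M$ sums $\sum_iy_i\bar x_i^{\,k}$, $0\le k<2M$, determine the pairs $(\bar x_i,y_i)$. Moreover, the pairs can be recovered in polynomial time.

Hence a circuit of size $\operatorname{poly}(S)$ computes $\Gamma(T)$ from $\mathbf t(T)$ whenever $|T|\le M$. Apply Lemma 10 to this circuit. Distinct scores differ by at least $1$, so (6) gives the claim. □

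The resulting kernel on real instances is a polynomial kernel with a ridge:

$$\langle\phi(x),\phi(x')\rangle=\mathbb 1[x=x']+(1-\eta)\sum_{k<2M}(\bar x\bar x')^k.$$

Apart from the value of $\eta$, it does not depend on the score.

## 6. Emulating a Learning Algorithm

*Proof of Theorem 5.* Split the padding of each instance into a *key* and a *seed*, of $S$ bits each. Given a labeled set $T$ of at most $m+1$ padded instances, sort it by key, breaking ties by the rest of the instance. Write $(x_i,y_i)$ for the $i$th unpadded example and $\omega_i$ for its seed.

Let $e_i=1$ if $A$ mislabels $x_i$ when it is trained on the first $i-1$ examples and uses the random bits $\omega_i$. Otherwise let $e_i=0$. Define

$$\Gamma(T)=\sum_{i=1}^{|T|}2^{m+1-i}e_i,$$

and apply Theorem 4 with $M=m+1$.

With probability at least $1-m^22^{-S}$, the keys of the training points and the test point are all distinct. Suppose they are, and let the test point have rank $i$. Changing its label leaves $e_1,\dots,e_{i-1}$ unchanged and flips $e_i$. It may also change later terms, but their total weight is less than $2^{m+1-i}$. The label with the smaller score is therefore the one with $e_i=0$. So the transductive SVM outputs the prediction that $A$ makes from the $i-1$ examples with smaller keys.

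The keys are independent of the unpadded examples and the seeds. Conditionally on distinct keys, the rank $i$ is uniform on $[m+1]$, and the prediction is wrong with probability $\epsilon_{i-1}(P)$. This proves (3). □

*Proof of Corollary 6.* (i) A polynomial-time PAC learner has expected error at most $\epsilon/2$ with $m_0=\operatorname{poly}(n,1/\epsilon)$ examples. Let $A$ run it on the first $m_0$ examples, and predict arbitrarily if it has fewer. With $m=\lceil4m_0/\epsilon\rceil$ and $S$ a large enough polynomial, the right side of (3) is at most $\epsilon$.

Conversely, the transductive SVM runs in polynomial time [18]. A polynomial-time predictor with small expected error yields a PAC learner by the usual confidence amplification [21].

(ii) The learner of [22] takes a majority vote of polynomially many concepts, each consistent with a subsample. It has $\epsilon_j(P)=O(\min\{1,d/j\})$ for every realizable $P$. Insert this in (3), taking $S\ge3\log_2m$. □

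## 7. Error Bounds Without Virtual Examples

Here we prove the upper bounds in Theorems 7 and 8. The lower bounds are in Appendix A.

### 7.1. Products of Two Coordinates

Let $B=100(m'+1)$, and let $N$ be a large integer, chosen in Appendix A. Put

$$\mathcal X=\{-1,1\}^N\times\{-1,1\}^B,\qquad\eta=\frac1{10|\mathcal X|}.$$

We work in $\mathbb R^{\mathcal X}\times\mathbb R^2$, and write weight vectors as $\mathbf w=(\mathbf f,\eta h,\tau)$. Each $x=(p,q)\in\mathcal X$ is represented by the basis vector $\mathbf e_x$. We call these the *regular* points.

Fix $(i,j)\in[N]\times[B]$, and define

$$u=\sum_{x=(p,q)}f_x\,p_i,\qquad v=\sum_{x=(p,q)}f_x\,q_j,\qquad t=\sum_xf_x.$$

Consider the six affine functions

$$\pm(u+t)-h,\qquad\pm(u-t)+h,\qquad1\pm(h-v).\tag{11}$$

For each such function $\ell$, define $\mathbf z_\ell$ by

$$\langle\mathbf w,\mathbf z_\ell\rangle=\frac{\tau-\eta(\ell(\mathbf w)-\ell(\mathbf 0))}{1+\eta\,\ell(\mathbf 0)}.$$

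We call the twelve examples $(\mathbf z_\ell,1)$ and $(-\mathbf z_\ell,-1)$ the *markers*. Eight of them depend only on $i$, and four depend only on $j$. Their constraints in (2) imply

$$\tau\ge1+\eta\max_\ell\ell(\mathbf w)+c|b|,\tag{12}$$

and are equivalent to (12) when $b=0$.

With probability $\epsilon$, the distribution $P_{ij}$ outputs a uniform regular point with label $p_iq_j$. Otherwise it outputs a uniform marker. It is linearly separable: take $f_x=p_iq_j$, $b=0$ and $\tau$ large.

*Proof of Theorem 7(i).* Suppose that the training set consists of the twelve markers, and that the test point $x$ is regular and is given the label $y$. At $\mathbf f=y\mathbf e_x$ we have $(u,v,t)=y(p_i,q_j,1)$. Thus $uvt=1$ if $y$ is correct, and $uvt=-1$ otherwise.

If $y$ is correct, take $\mathbf f=y\mathbf e_x$, $h=v$ and $b=0$. Either $u=t$ and $v=1$, or $u=-t$ and $v=-1$. In both cases every function in (11) is at most $1$. So $\tau=1+\eta$ is feasible, and the value (2) is at most $2+2\eta+2\eta^2$.

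If $y$ is wrong, then at $\mathbf f=y\mathbf e_x$ either $u=t$ and $v=-1$, or $u=-t$ and $v=1$. In both cases (11) contains $2-h$ and $2+h$, so its maximum is at least $2$ for every $h$.

Now let $(\mathbf w,b)$ be any feasible pair for the wrong label, and write $\mathbf f=y\mathbf e_x+\boldsymbol\Delta$. The perturbation $\boldsymbol\Delta$ changes each function in (11) by at most $2|\mathcal X|^{1/2}\|\boldsymbol\Delta\|$. By (12),

$$\tau^2\ge2\tau-1\ge1+4\eta-4\eta|\mathcal X|^{1/2}\|\boldsymbol\Delta\|+2c|b|.$$

The constraint of the test point gives $y\Delta_x\ge-c|b|$, so $\|\mathbf f\|^2\ge1-2c|b|+\|\boldsymbol\Delta\|^2$. Adding, and minimizing over $\|\boldsymbol\Delta\|$,

$$\|\mathbf w\|^2\ge2+4\eta-4\eta^2|\mathcal X|=2+3.6\,\eta>2+2\eta+2\eta^2.$$

The correct label therefore has the larger margin.

Markers that occur in the training set are classified correctly. So an error requires one of two events. Either some marker is missing, which has probability at most $12e^{-m/24}\le12\epsilon^2$. Or the test point and some training point are both regular, which has probability at most $m\epsilon^2$. □

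### 7.2. Parities

The embeddings below come from Lemma 10. Applying that lemma to the whole labeled cube shows that each $P_a^\lambda$ is linearly separable. We use the fact that $2n$ uniform vectors span a binary space of dimension at most $n$ with probability at least $1-2^{-n}$.

*Proof of Theorem 8(ii).* Apply Theorem 4 with $M=32n$ to the score that is $0$ if the labeled set agrees with some parity, and $1$ otherwise. Gaussian elimination computes this score. Let $m=16n|\mathcal V|$ and $1-\lambda=1/(2|\mathcal V|)$.

The expected number of draws from the cube is $8n$, and each element of $\mathcal V$ is expected to occur at least $8n$ times. Hence, with probability $1-e^{-\Omega(n)}$, all of $\mathcal V$ occurs in the sample, the number of draws from the cube lies in $[2n,32n)$, and these draws span $\mathbb F_2^n$.

On this event, every new point of the cube has score $0$ with its correct label and score $1$ with the other. Every point already in the sample is classified correctly. Thus $\operatorname{err}(\hat h_m)=0$. □

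For part (i), the set $\mathcal V$ must be much smaller than the sample, so the score cannot decode every example. It checks all the labels together, by a single congruence.

*Proof of Theorem 8(i).* Let $k=\lceil\log_2(4/\epsilon)\rceil$. Writing $x_I=\prod_{i\in I}x_i$, we have

$$\chi_a(x)=\prod_{i:\,a_i=1}(1-2x_i)\equiv\sum_{I\subseteq\operatorname{supp}(a),\ |I|<k}(-2)^{|I|}x_I\pmod{2^k}.\tag{13}$$

For an integer $l\le n/2$, let $\mathcal X_0$ be the union of two subcubes: the strings whose first $l$ bits vanish, and those whose last $l$ bits vanish. Let $\psi(x)$ list the monomials $x_I$ with $|I|<k$, followed by the numbers $\mathbb 1[x\in\mathcal X_0]\,\bar x^{\,j}$ for $0\le j<64n$.

The score is computed from $\mathbf t(T)$ in three steps.

1. Use Prony's method to recover the examples of $T$ in $\mathcal X_0$, assuming that there are at most $32n$ of them.
2. Find the unique parity $\chi_a$ consistent with these examples. If either step fails, output $0$.
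3. Use (13) to compute the residue $Q\in\{0,\dots,2^k-1\}$ of $\sum_{(x,y)\in T}y\,\chi_a(x)$, and output $2^k-1-Q$.

Lemma 10 gives an embedding of complexity at most $J=n^{O(k)}$. We can take $J\ge n$, and independent of $l$. Choose $l$ with $J/\epsilon\le2^l<2J/\epsilon$, which is allowed for large $n$, and let $m=8n2^l$.

As $n\to\infty$, all of the following hold with probability $1-o(1)$.

- Every element of $\mathcal V$ occurs in the sample, since each is expected at least $8n$ times.
- Each of the two subcubes receives between $2n$ and $16n$ examples, since it expects between $4n$ and $8n$.
- These examples span the two subcubes, and hence span $\mathbb F_2^n$.
- The draws from the cube, including the test point if it is one, are distinct, since $m^2=o(2^n)$.
- The test point is not in $\mathcal X_0$.

Assume that these events hold. A test point in $\mathcal V$ is classified correctly, so let the test point lie in the cube. For either of its labels, the first two steps recover the target $a$.

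Let $K$ be the number of training draws from the cube. The sum in step 3 is $K+1$ for the correct label and $K-1$ for the wrong one. The correct label thus has the smaller score unless $K\equiv0$ or $K\equiv-1\pmod{2^k}$.

Finally, $K$ is binomial with parameters $m$ and $1-\epsilon$. Its residue tends to the uniform distribution, because $|\epsilon+(1-\epsilon)\omega|^m\to0$ for every $2^k$th root of unity $\omega\ne1$. The expected error is therefore at most $2^{1-k}+o(1)\le\epsilon/2+o(1)$, uniformly in $a$. □

## Appendix A. Lower Bounds

In Section 7.1, no training instance depends on both $i$ and $j$. The next lemma shows that a linear combination of their kernel functions therefore cannot track the product $p_iq_j$. It places no restriction on norms or precision.

**Lemma 11.** *Let $d\ge1$ and $B=100d$, and let $N$ be large enough in terms of $d$. For $i\in[N]$ and $j\in[B]$, let $F_i,G_j:\mathcal X\to\mathbb R^d$ be any functions, and let $\boldsymbol\alpha_{ij},\boldsymbol\beta_{ij}\in\mathbb R^d$ be any vectors. If $i$, $j$ and $x=(p,q)$ are independent and uniform, then*

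$$\mathbb P\Big(\operatorname{sign}\big(\langle\boldsymbol\alpha_{ij},F_i(x)\rangle+\langle\boldsymbol\beta_{ij},G_j(x)\rangle\big)\ne p_iq_j\Big)\ge\frac1{30}.$$

*Proof.* For $\mathbf G=(\mathbf G_1,\dots,\mathbf G_B)\in\mathbb R^{Bd}$, define

$$\Sigma_i(\mathbf G)=\Big\{\big(\operatorname{sign}(\langle\boldsymbol\alpha_{ij},\mathbf F\rangle+\langle\boldsymbol\beta_{ij},\mathbf G_j\rangle)\big)_{j\in[B]}:\ \mathbf F\in\mathbb R^d\Big\}.$$

A sign vector belongs to $\Sigma_i(\mathbf G)$ exactly when a system of $B$ weak or strict linear inequalities in $\mathbf F$ is feasible. By Fourier–Motzkin elimination, this is decided by the signs of finitely many linear forms in $\mathbf G$, whose number is bounded in terms of $d$.

An arrangement of $K$ hyperplanes in $\mathbb R^{Bd}$ has $O(K)^{Bd}$ faces. So, as $\mathbf G$ varies, the tuple $(\Sigma_i(\mathbf G))_{i\in[N]}$ takes at most $(C_dN)^{Bd}$ values, where $C_d$ depends only on $d$.

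Call $(i,q)$ *ambiguous* if $q$ agrees with $(\operatorname{sign}\langle\boldsymbol\alpha_{ij},\mathbf F\rangle)_j$ in at least $0.8B$ coordinates, for some $\mathbf F$. By Sauer's lemma and Hoeffding's inequality, for each $i$ this has probability at most

$$(eB/d)^de^{-0.18B}\le e^{-12}.$$

Suppose that $\Sigma_i(\mathbf G)$ contains one vector within Hamming distance $B/10$ of $q$, and another within $B/10$ of $-q$. Let $\mathbf F$ and $\mathbf F'$ produce them. Then $\langle\boldsymbol\alpha_{ij},\mathbf F-\mathbf F'\rangle$ has sign $q_j$ for at least $0.8B$ values of $j$, so $(i,q)$ is ambiguous.

Given $x=(p,q)$, let $\mathbf G=(G_j(x))_j$. Put $\hat p_i=1$ if $\Sigma_i(\mathbf G)$ contains a vector within distance $B/10$ of $q$, and $\hat p_i=-1$ otherwise. By the previous paragraph, $\hat p_i=p_i$ whenever $(i,q)$ is not ambiguous and the classifier errs at $x$ for at most $B/10$ values of $j$.

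For fixed $q$, the vector $\hat p$ ranges over a set of at most $(C_dN)^{Bd}$ vectors, and this set does not depend on $p$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ as $N\to\infty$, a uniform $p$ differs from every vector in this set in at least $0.4N$ coordinates. The error probability is therefore at least

$$\frac1{10}\big(0.4-o(1)-e^{-12}\big),$$

which exceeds $1/30$ for large $N$. □

*Proof of Theorem 7(ii).* Put $d=m'+1$ and choose $N$ as in Lemma 11.

Generate the samples from all the $P_{ij}$ with common randomness, so that each draw specifies either a regular point or one of the twelve marker types. Condition on this randomness and on that of the learner. Each training instance then depends only on $i$, only on $j$, or on neither. The same holds for each of the at most $d$ functions, including the constant, that span the learner's output. The learner's coefficients are functions of $(i,j)$.

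On regular points the output therefore has the form considered in Lemma 11. Regular points have total mass $\epsilon$, so the error averaged over $(i,j)$ is at least $\epsilon/30$. Taking expectations gives the claim for some $(i,j)$. □

*Proof of Theorem 8(iii).* Condition on the learner's randomness and on the training instances, which are independent of $a$. On the cube, $f$ then lies in a fixed space $\mathcal F$ of dimension at most $m'+1$.

The parities form an orthonormal basis under the uniform distribution, so the squared norms of their projections onto $\mathcal F$ sum to $\dim\mathcal F$. The average squared distance from $\chi_a$ to $\mathcal F$ is thus at least $1-(m'+1)/2^n$. The cube has mass $1-\lambda$, which gives the first bound. This is the argument of [7].

For the second bound we use Forster's theorem [6]: a real matrix whose entries have strictly the signs of $U\in\{-1,1\}^{k\times l}$ has rank at least $\sqrt{kl}/\|U\|$, where $\|U\|$ is the spectral norm.

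Suppose that $k$ parities are signs of functions in $\mathcal F$. Adding a small positive constant to these functions makes all the signs strict. The $k\times2^n$ matrix of these parities has orthogonal rows, so its spectral norm is $2^{n/2}$. Hence $m'+1\ge\sqrt k$, and at most $(m'+1)^2$ of the $2^n$ targets can be learned with zero error. □
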